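# Mass Points Resolved by the Blahut–Arimoto Algorithm on the Amplitude-Constrained AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity-achieving input of the additive white Gaussian noise (AWGN) channel with amplitude constraint $A$ has $n(A)=\Theta(A^{4/3})$ mass points, and they are hard to find numerically. We determine how fast the Blahut–Arimoto algorithm finds them when it is started from the uniform density and run in exact arithmetic. For large $A$ and $t$, the $t$-th iterate has a sharp front at distance $(1+o(1))\frac{2}{3\pi}(\log t)^{3/2}$ from each endpoint. Behind the front it reproduces the optimal mass points, and ahead of the front it is still flat. It therefore resolves $(1+o(1))\min\{(\log t)^2/(2\pi^2),\,n(A)\}$ mass points, and resolving a fixed fraction $\alpha\in(0,1)$ of them takes $\exp\big((1+o(1))\pi\sqrt{2\alpha n(A)}\big)$ iterations. We also obtain a law that does not depend on the algorithm. As $A\to\infty$ and $A\varepsilon\to0$, a gap $\varepsilon$ to capacity forces $(1+o(1))\min\{\log^2(A\varepsilon)/(2\pi^2),\,n(A)\}$ of the optimal mass points to be resolved, and no more. A lower bound of $\exp(cA^{2/3})$ iterations also holds on equispaced input grids with at least $A^{4/3}$ points. The main tool is an entropy inequality localized by the reciprocal of a sum of two exponentials.

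## I. Introduction

Let
$$Y=X+Z,\qquad |X|\le A,$$
where $Z$ is standard normal and independent of $X$. Write $I(P)$ for the mutual information when $X$ has law $P$, and let $C(A)=\max_P I(P)$. The maximizer $P^*$ is unique and has finitely many mass points [1]. We denote their number by $n(A)$.

### A. Problem Formulation

An input $P$ on $[-A,A]$, discrete or not, is *$\varepsilon$-capacity-achieving* if its gap $C(A)-I(P)$ is at most $\varepsilon$. The standard way to compute one is the Blahut–Arimoto algorithm [2], [3]:
$$p_0(x)=\frac1{2A},\qquad p_{t+1}(x)\propto p_t(x)\exp \mathsf D\big(\varphi(\cdot-x)\,\|\,\varphi*p_t\big),\qquad |x|\le A. \tag{1}$$
Here $\varphi$ is the standard normal density. We ask how much of $P^*$ can be seen in $p_t$, and how much can be seen in an arbitrary $\varepsilon$-capacity-achieving input.

For a mass point $x$ of $P^*$, let $\sigma(x)$ be the distance to the nearest other mass point. We say that $P$ *resolves* $x$ if
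$$P\big([x-\sigma(x)/50,\ x+\sigma(x)/50]\big)\ge \tfrac12P^*(\{x\}).$$
Let $N(P)$ be the number of mass points that $P$ resolves, and set
$$N_\varepsilon(A)=\min\{N(P):\ I(P)\ge C(A)-\varepsilon\}.$$
We find the asymptotics of $N(p_t)$ and $N_\varepsilon(A)$, including the leading constant.

### B. Literature Review

Dytso et al. [4] proved $n(A)=O(A^2)$, and Wang, Barletta and Dytso [5] proved a lower bound of order $A\sqrt{\log A}$. Numerical studies had suggested several growth rates, among them $A$ [4] and $A^{4/3}$ [6], [7]. The question was settled in recent preprints. Firdaus, Barletta and Dytso [8] proved a lower bound of order $A^{4/3}$, and the exact asymptotics were obtained by Li [9] and in [10]. Our proofs use several results of [9], which are listed in Proposition 1.

Our starting point is the work of Barletta and Dytso [11]. They introduced the least support size $K_\varepsilon(A)$ of an $\varepsilon$-capacity-achieving input, and showed that $K_{A^{-\beta}}(A)=\Theta(A\sqrt{\log A})$ for $\beta\ge1$. They also argued, without proof, that the conflicting numerical findings come from finite tolerances, and that the Blahut–Arimoto algorithm is especially affected. Neither $K_\varepsilon(A)$ nor $n(A)$ describes what the algorithm actually outputs.

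For finite alphabets, Arimoto [2] bounded the gap after $t$ iterations by $O(1/t)$. Later work such as [12] studies the convergence of the iterates for a fixed finite channel. We know of no earlier result on how the time needed to reveal the support grows with $A$.

### C. Outline and Contributions

Section II develops the tools. These are local Fourier bounds, a weighted inequality, and sharp estimates on $P^*$ that are uniform in $A$.

Section III states and proves the main results. Theorem 1 shows that a small gap forces the outer mass points. Theorem 2 locates the front of the iteration (1). Theorem 3 gives the resulting counting laws. Theorem 4 gives a lower bound on the number of iterations for equispaced input grids, without a sharp constant.

Section IV lists open problems. The Appendix proves the estimates on $P^*$.

### D. Notation

Logarithms are natural, $\varphi_q$ is the $\mathcal N(0,q^2)$ density, and $\lambda$ is Lebesgue measure on $\mathbb R$. For finite measures with densities $f$ and $g$, we write $\mathsf D(f\|g)=\int (f\log\frac fg-f+g)$. The *depth* of $x$ is $d(x)=A-|x|$. Define
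$$\Omega(s)=\Big(\frac{3\pi s}{2}\Big)^{1/3},\qquad L(t)=\frac{2}{3\pi}(\log t)^{3/2},$$
so that $\Omega(L(t))^2=\log t$.

The constants $c,C>0$ may change from line to line. They may depend on fixed small parameters such as $\delta$ and $\kappa$, but never on $A$, $t$ or $q$. A signed measure $\nu$ is *bounded* if $|\nu|([y,y+1])\le C$ for all $y$. Throughout, $A$ exceeds an absolute constant.

## II. Tools and Preliminaries

### A. The Optimal Input and the Gap to Capacity

It is convenient to work with unnormalized inputs. For a nonzero finite positive measure $\nu$ on $[-A,A]$, put
$$f_\nu=\varphi*\nu,\qquad h_\nu=\varphi*\log f_\nu,\qquad G(\nu)=\int f_\nu(1-\log f_\nu).$$
Following [9], let $m_A=\sqrt{2\pi e}\,e^{C(A)}$ and $\mu^*=m_AP^*$. Write $f^*=f_{\mu^*}$ and $h^*=h_{\mu^*}$. A *spacing* is the interval between two consecutive mass points.

**Proposition 1 (Known properties).**

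1. $P^*$ is symmetric and has mass points at $\pm A$. The function $h^*$ is nonnegative on $[-A,A]$ and vanishes at every mass point. Its derivative vanishes at every interior mass point [1], [9, Prop. 1].
2. $f^*\le e$ on $\mathbb R$, $f^*\ge e^{-2}$ on $[-A,A]$, and $0\le m_A-2A\le C$ [9, Prop. 2].
3. $|f^*(x)-1|\le Ce^{-c\,d(x)^{2/3}}$ on $[-A,A]$ [9, Props. 2 and 7].
4. Spacings get longer away from the origin. The $\mu^*$-mass of the outer endpoint of a spacing exceeds $e^{-2}$ times its length [9, Prop. 4, Lem. 3].
5. $n(A)=(1+o(1))\,\Omega(A)^4/(2\pi^2)$ as $A\to\infty$ [9, Thm. 1].

Call $\nu$ *regular* if $f_\nu\le C$ on $\mathbb R$ and $f_\nu\ge c$ on $[-A,A]$. Equivalently, $\nu$ is bounded and has mass at least $c$ within distance $C$ of every point of $[-A,A]$. For regular $\nu$,
$$|\log f_\nu(y)|\le C\big(1+\operatorname{dist}(y,[-A,A])^2\big), \tag{2}$$
so $h_\nu$, $h_\nu'$ and $h_\nu''$ are bounded on $[-A,A]$.

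**Lemma 1.** Let $\Gamma(\nu)=m_A-G(\nu)$.

1. $\Gamma(\nu)=\mathsf D(f_\nu\|f^*)+\int h^*d\nu$. Moreover, $G(\nu)-G(\mu)\le\int h_\mu\,d(\mu-\nu)$ for all $\mu,\nu$.
2. If $P$ has gap $\varepsilon$, then $\Gamma(m_AP)=m_A\varepsilon$, and $\Gamma(mP)\ge m_A(1-e^{-\varepsilon})$ for all $m>0$.
3. If $\Gamma(\nu)\le C$, then $\nu$ is regular and $\|f_\nu-f^*\|_2^2\le C\,\Gamma(\nu)$.

*Proof.* Expanding the relative entropy gives
$$G(\nu)=\mu(\mathbb R)-\mathsf D(f_\nu\|f_\mu)-\int h_\mu\,d\nu, \tag{3}$$
which yields part 1. Part 2 follows from $G(mP)=m(1-\log m+\log m_A-\varepsilon)$.

For part 3, use $\int(\sqrt{f_\nu}-\sqrt{f^*})^2\le \mathsf D(f_\nu\|f^*)\le\Gamma(\nu)$. Since $f^*\le e$, the integral of $f_\nu$ over any unit interval is at most $C$. Hence $\nu$ and $f_\nu$ are bounded, and the $L^2$ estimate follows. Since $f^*\ge e^{-2}$ on $[-A,A]$, every subinterval of a large constant length contains a point where $f_\nu\ge e^{-2}/4$. This gives regularity. ∎

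The iteration (1) can be written as
$$\mu_0=\lambda|_{[-A,A]},\qquad \mu_{t+1}=e^{-h_{\mu_t}}\mu_t,\qquad Z_t=\mu_t(\mathbb R),$$
where $\mu_t$ has density $Z_tp_t$. The next lemma is Arimoto's argument [2] in this normalization.

**Lemma 2.** We have $2A\le G(\mu_t)\le Z_{t+1}\le G(\mu_{t+1})\le m_A$. In particular, all $\mu_t$ are regular, with absolute constants. For $t\ge1$ and every $\nu$,
$$\Gamma(\mu_t)\le\Gamma(\nu)+\mathsf D(\nu\|\mu_0)/t. \tag{4}$$

*Proof.* We may assume $\mathsf D(\nu\|\mu_0)<\infty$. Identity (3) gives
$$G(\nu)=Z_{t+1}+\mathsf D(\nu\|\mu_t)-\mathsf D(\nu\|\mu_{t+1})-\mathsf D(f_\nu\|f_{\mu_t}).$$
Taking $\nu=\mu_t$ gives $G(\mu_t)\le Z_{t+1}$. Taking $\nu=\mu_{t+1}$ and using data processing gives $Z_{t+1}\le G(\mu_{t+1})$. Also, $G(\mu_0)\ge2A$ because $f_{\mu_0}\le1$. Thus $\Gamma(\mu_t)\le m_A-2A\le C$, and Lemma 1 applies. Summing the identity over the first $t$ steps proves (4). ∎

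### B. Local Fourier Bounds

The following lemma recovers the low frequencies of an input from local information about its output.

**Lemma 3.** Let $\nu$ be a bounded signed measure and $q\ge2$. Put $u=\varphi*\nu$ and $U=\varphi_q*|u|$.

1. For $|\omega|\le q$, $\ \big|\int \varphi_q(x-z)e^{i\omega x}d\nu(x)\big|\le Ce^{\omega^2/2}U(z)$.
2. Suppose $m$ is analytic on the strip $|\operatorname{Im}|\le q$ and satisfies $|m(x+iy)|\le Me^{|x-z|}$ there. Then
$$|\varphi*(m\nu)(z)|+|\varphi'*(m\nu)(z)|\le CMq^3\big(U(z)+e^{-q^2/2}\big).$$

*Proof.* Take $z=0$ and $q_-=\sqrt{q^2-1}$. The function $\varphi_q(x)e^{i\omega x}$ is the convolution of $\varphi$ with $e^{-\omega^2q^2/2}\varphi_{q_-}(x-i\omega q^2)$. The latter function has modulus
$$e^{\omega^2q^2/(2q_-^2)}\varphi_{q_-}(x)\le Ce^{\omega^2/2}\varphi_q(x).$$
This proves part 1.

For part 2, let $\psi=m\varphi/\varphi_q$. Shifting the contour by $y=\min\{|\omega|,q\}$ gives $|\hat\psi(\omega)|\le CMq\,e^{y^2/2-|\omega|y}$. Expand $\psi$ by Fourier inversion in $\int\psi\varphi_q\,d\nu$. Use part 1 for $|\omega|\le q$, and the trivial bound $C$ for $|\omega|>q$. Replacing $\varphi$ by $\varphi'$ costs one more factor of $q$. ∎

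For positive measures, low frequencies determine well-separated atoms. We prove this with a nonnegative trigonometric polynomial that vanishes at the atoms. This device is classical in moment problems and super-resolution; see, e.g., [13].

**Lemma 4.** Fix $\delta\in(0,1]$ and let $q$ be large. Put $\ell=q^{5/2}$ and $r=e^{-\delta q^2/4}$. Let $\mu,\mu'$ be bounded positive measures. Suppose that on $[z-\ell,z+\ell]$ the measure $\mu$ consists of atoms at least $2\pi/q$ apart, and that
$$\big(\varphi_q*|\varphi*(\mu'-\mu)|\big)(z)\le e^{-q^2/2-\delta q^2}.$$
Then $\mu'\{x:\ |x-z|\le1,\ \operatorname{dist}(x,\operatorname{supp}\mu)>r\}\le r$. If $z$ is an atom of $\mu$, then also $|\mu'([z-r,z+r])-\mu(\{z\})|\le\sqrt r$.

*Proof.* Take $z=0$, and let $\mathcal X$ be the set of atoms in $[-\ell,\ell]$. Choose $\Pi\in[3\ell,4\ell]$ to be a multiple of $\tau=2\pi/q$. Divide the circle $\mathbb R/\Pi\mathbb Z$ into half-open cells of length $\tau$. Each cell contains at most one point of $\mathcal X$.

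For $i=1,2$, enlarge $\mathcal X$ to $\Xi_i$ by adding, in each empty cell, the point at relative position $i/3$. Set
$$\psi_i(x)=\prod_{\xi\in\Xi_i}4\sin^2\frac{\pi(x-\xi)}{\Pi}.$$
This is a trigonometric polynomial with frequencies in $[-q,q]$.

The function $\log|2\sin(\pi x/\Pi)|$ has mean zero. Its total variation on the circle outside $(-\tau,\tau)$ is $O(\log q)$, and so is its average over any interval of length $\tau$. Comparing the sum over $\Xi_i$ with the integral shows that, up to a factor between $q^{-C}$ and $q^C$, $\psi_i(x)$ equals the product of the three factors from the cell of $x$ and its neighbors.

The points of $\Xi_1\cup\Xi_2$ are at least $\tau/3$ apart. Therefore $\psi=\psi_1+\psi_2$ satisfies $\psi\le q^C$ everywhere, and $\psi\ge q^{-C}r^2$ on
$$E=\{x:\ |x|\le\ell,\ \operatorname{dist}(x,\mathcal X)>r\}.$$
The moduli of the Fourier coefficients of $\psi$ sum to at most $q^C$, and $\psi$ vanishes on $\mathcal X$. The Gaussian tail outside $[-\ell,\ell]$ is $O(e^{-q^3/2})$. Lemma 3 now gives $\int\psi\varphi_q\,d\mu'\le q^Cr^4$. Hence $\int_E\varphi_q\,d\mu'\le q^Cr^2$, which proves the first claim.

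If $0\in\mathcal X$, delete the factor $\xi=0$ from $\psi_1$ and normalize the result to equal $1$ at $0$. This polynomial and its derivative are bounded by $q^C$, and it vanishes on $\mathcal X\setminus\{0\}$. Testing with it in the same way gives $\mu'([-r,r])=\mu(\{0\})+O(q^Cr)$. ∎

### C. Two-Exponential Weights

We need weighted quadratic estimates for Gaussian convolution. They can be computed exactly when the reciprocal of the weight is a sum of two exponentials.

Fix $\kappa\in(0,1/4]$, let $q$ be large, and put $\ell=q^{5/2}$. Let $J$ be an interval of length at most $q^4$, and let $J_k$ be $J$ with length $k\ell$ removed from each end. Take $z$ with $[z-1,z+1]\subset J_3$, and define
$$W(x)=\frac1{e^{-\gamma_1(x-z)}+e^{-\gamma_2(x-z)}},\qquad \chi=\mathbf 1_{J_2}*\varphi_q,\qquad \rho=W\chi.$$
We use two choices of rates:
$$\text{(a)}\ \ \gamma_1=-\gamma_2=\frac\kappa q,\qquad\qquad \text{(b)}\ \ \gamma_1=\frac{(1-\kappa)\pi}q,\quad \gamma_2=-\frac{\kappa}{4q}.$$
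For a bounded signed measure $\nu$, put $u=\varphi*\nu$ and $g=\varphi*(\rho\nu)$, and set
$$V=\|u\|_{L^2(J)}+e^{-q^2/2},\qquad w=\sup_{\mathbb R\setminus J_3}W,\qquad \mathcal R=wV^2+e^{-q^2}.$$
A quantity is *negligible* if it is $O(e^{-\ell/2})$.

**Lemma 5.** Outside $J_1$, the functions $\rho,\rho',\varphi*\rho,g,g'$ are $O(e^{-\operatorname{dist}(y,J_2)})$. On $J_1$, we have $|g|+|g'|\le q^CWV$. In case (a),
$$\int_{J_1}|g-Wu|\,|u|\le3\kappa\int_{J_1}Wu^2+q^C\mathcal R. \tag{5}$$
In case (b), with $b=\kappa q/2$,
$$\int_{J_1}Wu^2\le\int_{J_1}(bg-g')u+q^C\mathcal R. \tag{6}$$

*Proof.* Take $z=0$ and let $\tilde u=\varphi*(\chi\nu)$. Gaussian tail bounds give the estimates outside $J_1$, and the same estimate for $\tilde u$. They also show that $\tilde u-u$ is negligible on $J_3$.

For $|y|\le q$, we have $|\chi(x+iy)|\le e^{1/2}$ and
$$|W(x+iy)|\le \frac{W(x)}{\cos((\gamma_1-\gamma_2)q/2)}\le CW(x).$$
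Also $|(\log W)'|\le\pi/q$ on $\mathbb R$, and $\varphi_q*|u|\le CV$ on $J_1$. Lemma 3 therefore gives $|g|+|g'|\le q^CWV$ and $|\tilde u|\le q^CV$ on $J_1$.

It follows that $J_1\setminus J_3$ contributes at most $q^CwV^2$ to each integral in (5) and (6), with either $u$ or $\tilde u$. It thus suffices to prove both inequalities with $\tilde u$ in place of $u$ and $\mathbb R$ in place of $J_1$.

Put $g_j(y)=e^{-\gamma_jy/2}g(y)$. We have $\chi\nu=\sum_je^{-\gamma_jx}\rho\nu$, and completing the square gives
$$\tilde u(y)=\sum_{j=1}^2e^{-\gamma_jy/2}g_j(y-\gamma_j),\qquad \frac{g(y)}{W(y)}=\sum_{j=1}^2e^{-\gamma_jy/2}g_j(y). \tag{7}$$
Likewise, $g_j$ is $e^{\gamma_j^2/8}$ times a translate of $\varphi*(e^{-\gamma_jx/2}\rho\nu)$. Since $e^{-\gamma_jx/2}W\le\sqrt W$,
$$|\hat g_j(\omega)|\le Cq\,e^{-\omega^2/2}. \tag{8}$$
Write $\|\cdot\|_W$ for the $L^2(W\,dy)$ norm, and let $H^2=\sum_j\|g_j\|_2^2=\|g/W\|_W^2$. Cauchy–Schwarz in (7) gives
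$$\|\tilde u\|_W\le H,\qquad \|\tilde u-g/W\|_W^2\le\sum_j\|g_j(\cdot-\gamma_j)-g_j\|_2^2.$$

In case (a), Plancherel's theorem and (8) bound the last sum by $\kappa^2H^2+Cq^2e^{-q^2}$. Since $H\le\|\tilde u\|_W+\|\tilde u-g/W\|_W$, we obtain
$$\|\tilde u-g/W\|_W\le2\kappa\|\tilde u\|_W+Cqe^{-q^2/2}.$$
Multiplying by $\|\tilde u\|_W$ proves (5).

In case (b), (7) and Plancherel's theorem give
$$\int(bg-g')\tilde u=\frac1{2\pi}\sum_j\int\Big[\big(b-\tfrac{\gamma_j}2\big)\cos\gamma_j\omega+\omega\sin\gamma_j\omega\Big]|\hat g_j(\omega)|^2d\omega.$$
We claim that the bracket is at least $1$ for $|\omega|\le q$. For $j=2$ it is at least $0.9b-\kappa q/4=\kappa q/5$. For $j=1$ there are three ranges:

- If $\gamma_1|\omega|\le\pi/3$, it is at least $(b-\gamma_1/2)/2$.
- If $\pi/3\le\gamma_1|\omega|\le\pi/2$, it is at least $q/4$.
- Otherwise $|\omega|\ge q/2$ and $\sin(\gamma_1|\omega|)\ge2\kappa$, so it is at least $\kappa q-b$.

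By (8), the integral is therefore at least $H^2-q^Ce^{-q^2}$. This proves (6). ∎

### D. The Boundary Layer of the Optimal Input

Part 1 of the next proposition supplies the constant that is unspecified in Proposition 1(3). Part 3 extends the spacing law of [9, Cor. 1], which is stated there for special ("saturated") amplitudes and for depths proportional to $A$.

**Proposition 2.** Fix $\delta\in(0,1/2]$. The following hold for all sufficiently large $S$ and $B$, uniformly in $A$.

1. *(Decay)* If $d(x)=S$, then $\int_{x-1}^{x+1}(f^*-1)^2\le e^{-(1-\delta)\Omega(S)^2}$.
2. *(Gluing)* If $B\le A$, there is a regular measure $Q$ with $\Gamma(Q)\le Ce^{-cB^{2/3}}$ that equals $\lambda$ at depths at least $B$. It is the sum of finitely many atoms and a density bounded by $1$. The constants here are absolute.
3. *(Spacing)* Every interval of length $(1+\delta)2\pi/\Omega(S)$ centered at depth $S$ contains a mass point. If $S\le(1-\delta)A$, then $\sigma(x)\ge(1-\delta)2\pi/\Omega(S)$ for every mass point with $d(x)\le S$.
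4. *(Count)* As $S\to\infty$ with $S\le A$, the number of mass points with $d(x)\le S$ is $(1+o(1))\Omega(S)^4/(2\pi^2)$.

*Proof.* See the Appendix. ∎

## III. Main Results

### A. The Front and the Counting Law

We say that $P$ *matches $P^*$ to depth $S$ with precision $r$* if the following two conditions hold:

- Every mass point $x$ with $d(x)\le S$ satisfies $|P([x-r,x+r])-P^*(\{x\})|\le r/A$.
- The points of depth at most $S$ that are farther than $r$ from $\operatorname{supp}P^*$ have total $P$-probability at most $r/A$.

**Theorem 1 (A small gap forces the outer mass points).** For every $\delta\in(0,1)$ there are $c,S_0>0$ with the following property. If $0<A\varepsilon<1$ and
$$S_0\le S\le(1-\delta)\min\Big\{A,\ L\Big(\frac1{A\varepsilon}\Big)\Big\},$$
then every $\varepsilon$-capacity-achieving input matches $P^*$ to depth $S$ with precision $e^{-cS^{2/3}}$.

**Theorem 2 (The Blahut–Arimoto front).** For every $\delta\in(0,1)$ there are $c,C,t_0>0$ such that, for $A,t\ge t_0$, the iterates (1) satisfy the following.

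1. $\dfrac{c}{At}\le C(A)-I(p_t)\le\dfrac{C(\log t)^{5/2}}{At}$.
2. $p_t$ matches $P^*$ to depth $S=(1-\delta)\min\{A,L(t)\}$ with precision $e^{-cS^{2/3}}$.
3. If $d(x)\ge(1+\delta)L(t)$, then $|Z_jp_j(x)-1|\le t^{-c}$ for all $0\le j\le t$. Here $2A\le Z_j\le2A+C$.

**Theorem 3 (Counting law).** As $\min\{A,t\}\to\infty$, the iterates (1) satisfy
$$N(p_t)=(1+o(1))\min\Big\{\frac{(\log t)^2}{2\pi^2},\ n(A)\Big\}. \tag{9}$$
Fix $\delta>0$ and let $k\to\infty$ with $k\le(1-\delta)n(A)$. The first iteration at which $k$ mass points are resolved is
$$t=\exp\big((1+o(1))\,\pi\sqrt{2k}\,\big). \tag{10}$$
Finally, as $A\to\infty$ and $A\varepsilon\to0$,
$$N_\varepsilon(A)=(1+o(1))\min\Big\{\frac1{2\pi^2}\log^2\frac1{A\varepsilon},\ n(A)\Big\}. \tag{11}$$

**Theorem 4 (Input grids).** Restrict the input to an equispaced grid of mesh $\Delta$ that contains $\pm A$, and keep the output continuous. Run the Blahut–Arimoto algorithm from the uniform law on the grid, and let $p_j$ be the resulting probability mass functions. Suppose $A$ and $t$ are large and $\Delta\le(\log(At))^{-1/2}$. Then there are numbers $Z_j=2A+O(1)$ such that
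$$\sum_{x\text{ in the grid},\ |x-z|\le1}|Z_jp_j(x)-\Delta|\le t^{-1/3}$$
whenever $j\le t$ and $d(z)\ge C(\log t)^{3/2}$. The constant $C$ is absolute.

These results have several consequences.

- The iteration (1) stays flat on the middle half of $[-A,A]$ for $\exp\big((1-o(1))(3\pi A/4)^{2/3}\big)$ steps. Its gap nevertheless decays like $t^{-1+o(1)}/A$ throughout.
- On any equispaced grid with at least $A^{4/3}$ points, the middle half stays flat, in the sense of Theorem 4, for $\exp(cA^{2/3})$ steps.
- The observed scaling law does depend on the numerical effort, as suggested in [11]. For any $a\in(0,4/3)$, a budget of $t=\exp(A^{a/2})$ iterations resolves $\Theta(A^a)$ mass points.
- The number of points observed is not $K_\varepsilon(A)$. At tolerance $\varepsilon=A^{-\beta}$ with $\beta>1$, the algorithm resolves $(1+o(1))(\beta-1)^2\log^2A/(2\pi^2)$ points, whereas $K_\varepsilon(A)=\Theta(A\sqrt{\log A})$.

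### B. Achievability

This subsection shows that the mass points behind the front are found.

*Proof of Theorem 1.* Let $P$ be $\varepsilon$-capacity-achieving. By Lemma 1, $\mu'=m_AP$ is bounded and $\|f_{\mu'}-f^*\|_2\le C\sqrt{A\varepsilon}$. Put $q=(1+\delta/10)\Omega(S)$. The assumption on $S$ gives
$$\log\frac1{A\varepsilon}\ge(1-\delta)^{-2/3}\Omega(S)^2\ge(1+\delta/3)q^2.$$
Hence $\varphi_q*|f_{\mu'}-f^*|\le e^{-q^2/2-\delta q^2/7}$ everywhere.

Since $q^{5/2}=o(S)$, Proposition 2(3) shows that the mass points of depth at most $S+q^{5/2}$ are at least $2\pi/q$ apart. Lemma 4 therefore applies, with $\delta/7$ in place of $\delta$, at every $z$ of depth at most $S$. Let $r$ be the radius in that lemma. Summing its first conclusion over $O(S)$ unit intervals shows that $P$ matches $P^*$ to depth $S$ with precision $r^{1/3}$. ∎

*Proof of Theorem 2, parts 1 and 2.* We first show that
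$$\Gamma(\mu_t)\le C(\log t)^{5/2}/t\qquad\text{for all }t\ge2. \tag{12}$$
Let $B=C_0(\log t)^{3/2}$ with $C_0$ large. If $B\le A$, take $Q$ from Proposition 2(2). Otherwise take $Q=\mu^*$. In both cases $\Gamma(Q)\le C/t$, and the atoms of $Q$ have total mass $O(B)$.

Spread each atom uniformly over an adjacent interval of length $1/t$ inside $[-A,A]$, and call the result $\tilde Q$. It is regular, so $h_{\tilde Q}$ is Lipschitz on $[-A,A]$. Lemma 1 gives
$$G(Q)-G(\tilde Q)\le\int h_{\tilde Q}\,d(\tilde Q-Q)\le CB/t.$$
The density of $\tilde Q$ is at most $Ct$, and it equals $1$ at depths beyond $B+1$. Thus $\mathsf D(\tilde Q\|\mu_0)\le CB\log t$, and (4) proves (12).

By Lemma 1(2), (12) gives the upper bound in part 1. Part 2 then follows from Theorem 1, applied with $\delta/2$.

For the lower bound in part 1, let $e(y)$ be the posterior mean of $X+A$ given $Y=y$ under $P^*$. Tweedie's formula gives $(h^*)'(-A)=\mathbb E\,e(-A+Z)$. This is at least $c$, because $f^*\le e$ and $\mu^*$ has mass at least $c$ in $[-A+1,-A+C]$. Since $(h^*)''$ is bounded, there is $c_0>0$ such that $h^*(x)\ge c_0d(x)$ for $0\le d(x)\le c_0$.

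The outermost spacing is therefore longer than $c_0$, and $\mu^*(\{-A\})\ge e^{-2}c_0$. By part 2, $m_Ap_t$ has mass at least $c$ on $[-A,-A+c_0]$. Regularity of the iterates gives $|(\log p_t)'|\le Ct$, so a constant fraction of this mass lies at depth at least $1/t$. Consequently,
$$m_A\big(C(A)-I(p_t)\big)=\Gamma(m_Ap_t)\ge\int h^*m_Ap_t\ge c/t.\qquad ∎$$

### C. Converse

A small gap alone does not make an input flat, since $P^*$ itself has gap zero. The converse must therefore use the dynamics. We show that a weighted relative entropy from the flat density cannot grow appreciably ahead of the front.

*Proof of Theorem 2, part 3.* Let $e^{\theta_j}$ be the density of $\mu_j$. Use the setting of Section II-C, case (a), with $q^2=3\log t$ and $J=[z-D,z+D]\subset[-A,A]$. The values of $\kappa$ and $D$ are chosen below. Define
$$E_j=\int\rho\,(e^{\theta_j}-1-\theta_j)\,d\mu_0,\qquad E_0=0.$$

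*Step 1: one iteration.* Fix $j$, and write $f=f_{\mu_j}$ and $\nu=\mu_j-\lambda$, so that $u=f-1$. Since $\theta_{j+1}=\theta_j-h_{\mu_j}$,
$$E_{j+1}-E_j=\int\rho\,(e^{-h_{\mu_j}}-1)\,d\mu_j+\int\rho\,h_{\mu_j}\,d\mu_0.$$
Let $v=\mathbf 1_{[-A,A]}\log f$, which is bounded, and let $h=\varphi*v$. By (2), $h_{\mu_j}-h$ is negligible on $J_1$, while $\rho$ has negligible integrals outside $J_1$. Up to a negligible error, the increment therefore equals
$$\int\rho\,(e^{-h}-1)\,d\mu_j+\int\rho h\,d\lambda. \tag{13}$$

Put $\bar\rho=\varphi*\rho$, so that $\varphi*(\rho\mu_j)=g+\bar\rho$. Jensen's inequality gives $e^{-h}\le\varphi*e^{-v}$. Hence (13) is at most
$$\int_{-A}^A\Big[\Big(\frac1f-1\Big)(g+\bar\rho)+\bar\rho\log f\Big]=\int_{-A}^A\Big[\Big(\frac1f-1\Big)(g-\bar\rho u)-\bar\rho\,(f-1-\log f)\Big].$$
By Lemma 2, there are absolute constants $c_1,C_1$ such that $f-1-\log f\ge c_1u^2$ and $|1/f-1|\le C_1|u|$ on $[-A,A]$.

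On $J_3$ we have $\bar\rho=(1+O(1/q))W$ up to a negligible error. On $J_1\setminus J_3$, both $\bar\rho$ and $W$ are at most $Cw$. Write $\mathcal R_j$ for the error term of Lemma 5 at step $j$. Inequality (5) now gives
$$E_{j+1}-E_j\le\big(3\kappa C_1-c_1+o(1)\big)\int_{J_1}Wu^2+q^C\mathcal R_j.$$
Choose the absolute constant $\kappa$ so that $3\kappa C_1<c_1$. Then
$$\max_{j\le t}E_j\le q^C\Big(w\sum_{j<t}\|f_{\mu_j}-1\|_{L^2(J)}^2+t^{-2}\Big),\qquad w\le e^{-\kappa(D-3\ell)/q}. \tag{14}$$

*Step 2: summing over time.* Suppose $d(z)\ge(1+\delta)L(t)$, and take $D=\delta L(t)/2$. Then $w\le t^{-c}$. Every point of $J$ has depth at least $(1+\delta/2)L(t)$, so Proposition 2(1) gives $\|f^*-1\|_{L^2(J)}^2\le1/t$. Together with (12) and Lemmas 1 and 2, this yields
$$\|f_{\mu_j}-1\|_{L^2(J)}^2\le \frac{Cq^5}{j+1},\qquad 0\le j<t.$$
The sum in (14) is thus at most $q^C$, and $E_j\le t^{-c}$ for all $j\le t$.

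*Step 3: a pointwise bound.* Since $\rho\ge1/3$ on $[z-1,z+1]$, Step 2 gives $\int_{z-1}^{z+1}|\theta_j|\le t^{-c}$. The function $\theta_j=-\sum_{i<j}h_{\mu_i}$ is entire. By (2), it is bounded by $Ct$ on the complex disc of radius $3$ about $z$. Its Taylor polynomial $T$ of degree $k=\lceil3\log t\rceil$ therefore approximates it within $Ct^{-2}$ on $[z-1,z+1]$.

Markov's inequality for polynomials gives $\max|T|\le Ck^2\int|T|$ on this interval. Hence $|\theta_j(z)|\le t^{-c}$. Since $e^{\theta_j}=Z_jp_j$, part 3 follows. ∎

*Proof of Theorem 4.* Let $\mu_0$ give mass $\Delta$ to each grid point. By Poisson summation, $f_{\mu_0}\le1+Ce^{-2\pi^2/\Delta^2}\le1+C/A$, so $G(\mu_0)\ge2A-C$. The proof of Lemma 2 then shows that all iterates are regular and that $Z_j=2A+O(1)$.

Step 1 changes only in (13), where $\lambda$ is first replaced by the grid measure extended to all of $\mathbb R$. For $|y|\le q$ we have $|(\rho h)(x+iy)|\le Ce^{y^2/2}W(x)$. Hence $|\widehat{\rho h}(\omega)|\le Cq\,e^{q^2/2-q|\omega|}$. Since $2\pi/\Delta\ge2q$, Poisson summation shows that returning to $\lambda$ costs at most $e^{-q^2}$. Thus (14) remains valid.

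Take $D=2q^3/\kappa$, which is allowed when $d(z)\ge C(\log t)^{3/2}$. Then $w\le t^{-3}$. The trivial bound $\|f_{\mu_j}-1\|_{L^2(J)}^2\le CD$ gives $E_j\le1/t$. Finally, $|e^\theta-1|\le C(\sqrt a+a)$ with $a=e^\theta-1-\theta$, and Cauchy–Schwarz completes the proof. ∎

### D. Counting the Resolved Points

*Proof of Theorem 3.* Let $S\le(1-\delta)A$ be large, and let $x$ be a mass point of depth at most $S$. By Propositions 1(4) and 2(3), both $\sigma(x)$ and $m_AP^*(\{x\})$ are at least $cS^{-1/3}$. An input that matches $P^*$ to depth $S$ with precision $e^{-cS^{2/3}}$ therefore resolves $x$. Theorems 1 and 2(2), together with Proposition 2(4), give the lower bounds in (9) and (11) after letting $\delta\to0$.

Next, let $x\ne0$ be a mass point with $d(x)\ge(1+\delta)L(t)+1$. By Proposition 2(3), $\sigma(x)\le1$. For every $j\le t$, Theorem 2(3) shows that the $p_j$-probability of the test interval around $x$ is at most
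$$(1+o(1))\frac{\sigma(x)}{25\,m_A}<\frac{e^{-2}\sigma(x)}{2m_A}\le\frac12P^*(\{x\}).$$
So $x$ is not resolved at any time up to $t$. Proposition 2(4) now gives the upper bound in (9), even for $\max_{j\le t}N(p_j)$. This also proves (10).

Finally, take $t=\lceil(A\varepsilon)^{-1}\log^3\frac1{A\varepsilon}\rceil$. By Theorem 2(1), $p_t$ is $\varepsilon$-capacity-achieving. The upper bound in (11) follows from (9). ∎

## IV. Conclusions

Started from the uniform density, the Blahut–Arimoto algorithm builds the optimal input from the endpoints inward. For large $k\le(1-\delta)n(A)$, it reaches $k$ mass points after $\exp((1+o(1))\pi\sqrt{2k})$ iterations. To leading order, each iterate resolves only the mass points that its gap to capacity already forces.

Several questions remain open. Our results do not give the width of the front or the time needed for the last $o(n(A))$ mass points near the origin. They do not give the sharp constant on grids of polynomial size. It would also be useful to treat other initial laws, accelerated iterations, and methods that move the mass points. For these, only Theorem 1 and (11) apply at present.

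## Appendix: Proof of Proposition 2

### A. Decay

We test the two optimality conditions $h^*=0$ and $(h^*)'=0$ against one weight, as in a Pohozaev identity. A weighted use of the optimality condition also underlies [9, Prop. 7].

Use case (b) of Section II-C with $J\subset[-A,A]$ and $\nu=\mu^*-\lambda$, so that $u=f^*-1$. By Proposition 1(1) and integration by parts,
$$\int(bg-g')\log f^*=\int\rho\,\big((h^*)'+bh^*\big)\,d\nu=\sum_{x=\pm A}\mu^*(\{x\})\rho(x)(h^*)'(x)-\int(b\rho-\rho')h^*d\lambda.$$
The endpoint terms and all integrals outside $J_1$ are negligible by (2). On $J_1$, the Gaussian Mills ratio gives $\chi'\le C(\ell/q^2)\chi=C\sqrt q\,\chi$, so $\rho'\le b\rho$. Since $h^*\ge0$ there, $\int_{J_1}(bg-g')\log f^*$ is bounded above by a negligible quantity. Using $|\log f^*-u|\le Cu^2$ and Lemma 5, we obtain
$$\int_{z-1}^{z+1}u^2\le q^C\big(wV^2+V^3+e^{-q^2}\big). \tag{15}$$

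We now iterate (15). Let $\mathcal U(s)=\sup_{d(z)\ge s}\int_{z-1}^{z+1}u^2$. Fix a small $\kappa$, and then a number $\beta>0$ much smaller than $\kappa^2$. Put $s_0=\kappa S$. By Proposition 1(3), $\mathcal U(s_0)\le e^{-q_0^2}$ with $q_0=cs_0^{1/3}$. Define
$$q_{j+1}=(1+\beta)q_j,\qquad s_{j+1}=s_j+\frac{q_{j+1}(q_{j+1}^2-q_j^2)}{(1-\kappa)\pi}.$$
Comparison with an integral gives
$$\frac2{3\pi}(q_j^3-q_0^3)\le s_j-s_0\le\frac{1+\beta}{1-\kappa}\cdot\frac{2}{3\pi}q_j^3. \tag{16}$$
So only a bounded number of indices satisfy $s_j\le(1-\kappa)S$. For these indices, $q_j^3\le CS$ with an absolute constant. We claim that for them
$$\mathcal U(s_j)\le\exp\big(-q_j^2+o(S^{2/3})\big).$$

Assume the claim for $j$, and suppose $s_{j+1}\le(1-\kappa)S$. Let $d(z)\ge s_{j+1}$. By symmetry we may take $z\le0$. Apply (15) with
$$q=q_{j+1},\qquad J=[z-(s_{j+1}-s_j),\ z+\kappa S].$$
Since $S\le A$, all points of $J$ have depth at least $s_j$. Thus $V^2\le\exp(-q_j^2+o(S^{2/3}))$, and in particular $V^3\le e^{-q^2}$.

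Moreover, $\gamma_1(s_{j+1}-s_j)=q^2-q_j^2$. By the choice of $\beta$, also $|\gamma_2|\kappa S\ge q^2-q_j^2$. Since $\ell/q=o(S^{2/3})$, we get $w\le\exp(q_j^2-q^2+o(S^{2/3}))$. Now (15) proves the claim for $j+1$.

For the last admissible index $j$, (16) gives $q_j^3\ge(1-2\kappa)(1-\kappa)(1+\beta)^{-4}\Omega(S)^3$. Since $\mathcal U(S)\le\mathcal U(s_j)$, part 1 follows by taking $\kappa$ small. ∎

### B. Gluing

Translate the input interval to $[0,2A]$. Let $\mu_B$ be the normalized optimal input for $[0,2B]$, with associated functions $f_B$ and $h_B$. Put $q=B^{1/3}$ and $\zeta=\mathbf 1_{[B/2,\infty)}*\varphi_q$. Define
$$Q=(1-\zeta)\mu_B+\zeta\lambda\ \text{ on }[0,B),\qquad Q=\lambda\ \text{ on }[B,A],$$
and extend $Q$ by symmetry about $A$. Write $\eta$ for any bound of the form $Ce^{-cB^{2/3}}$.

For $y\le0.8B$,
$$f_Q(y)-f_B(y)=-\varphi*\big(\zeta\cdot(\mu_B-\lambda)\big)(y)+O(\eta)=O(\eta). \tag{17}$$
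For $y\le B/4$, the second equality follows from the Gaussian tail of $\zeta$. For $B/4\le y\le0.8B$, it follows from Lemma 3(2) and Proposition 1(3). For $0.6B\le y\le A$, the Gaussian tail of $1-\zeta$ gives $|f_Q(y)-1|\le Ce^{-y}$. In particular, $Q$ is regular.

By (2) and (17), $\log f_Q-\log f_B=O(\eta)$ on $[-c'B^{1/3},0.8B]$ for a small $c'>0$. Using (2) for the remaining tails, we find
$$h_Q=h_B+O(\eta)\ \text{ on }[0,0.7B],\qquad |h_Q(x)|\le Ce^{-x/2}\ \text{ on }[0.7B,A].$$
The function $h_B$ is nonnegative on $[0,2B]$ and vanishes on the atoms of $\mu_B$. Lemma 1(1) therefore gives
$$\Gamma(Q)\le\int h_Q\,d(Q-\mu^*)\le2\int_0^{0.7B}h_B\,\zeta\,d\lambda+O(\eta)=O(\eta).$$
The last step uses $\zeta=O(\eta)$ on $[0,B/4]$ and $h_B=O(\eta)$ on $[B/4,0.7B]$. This proves part 2. By Lemma 1(3) and (17), we also obtain
$$\|f^*-f_B\|_{L^2([0,0.8B])}\le Ce^{-cB^{2/3}}. \tag{18}$$
∎

### C. Spacing and Count

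*Upper bound on the spacing.* Let $d(z)=S$, and put $q=(1-\delta')\Omega(S)$ with $\delta'$ small. Consider the following variant of a classical band-limited extremal function:
$$\Psi(\xi)=\big((1+\delta')^2\pi^2-\xi^2\big)\frac{\cos^2(\xi/2)}{(\xi^2-\pi^2)^2}.$$
It is integrable, its Fourier transform is supported in $[-1,1]$, and it is nonpositive for $|\xi|\ge(1+\delta')\pi$. Poisson summation over $\pi+2\pi\mathbb Z$ gives $\int\cos^2(\xi/2)/(\pi^2-\xi^2)\,d\xi=0$. Hence $\int\Psi>0$.

The function $\Psi(q(x-z))\varphi_q(x-z)$ thus has Lebesgue integral at least $cq^{-2}$. By part 1 and Lemma 3(1), its integral against $\mu^*-\lambda$ is $O(e^{-cq^2})$. Its integral against $\mu^*$ is therefore positive, so some mass point lies within $(1+\delta')\pi/q$ of $z$. This proves the first claim of part 3.

*Lower bound on the spacing.* By Proposition 1(4), it suffices to find one spacing of length at least $(1-\delta)2\pi/\Omega(S)$ that contains a point of depth greater than $S$. Let $K$ be a large absolute constant.

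*Case $A\le KS$.* By the upper bound, each half of $[-A,A]$ has at least $\frac1{2\pi}\int_s^{s'}\Omega-o(A^{4/3})$ mass points in any depth range $[s,s']$. By Proposition 1(5), equality holds for the full range $[0,A]$, because
$$\frac1{2\pi}\int_0^A\Omega=\frac{\Omega(A)^4}{4\pi^2}. \tag{19}$$
Equality therefore holds, up to $o(A^{4/3})$, for every range. Applying this to $(S,(1+\delta)S)$ gives a spacing of length at least $(1-o(1))2\pi/\Omega((1+\delta)S)$, which suffices.

*Case $A>KS$.* Let $B=KS$, and align the left endpoints as in Appendix B. Take $z=S+1$ and $q=2\Omega(S)$. By the first case and the upper bound, the spacings of $\mu_B$ within distance $q^{5/2}$ of $z$ have length $(1+o(1))2\pi/\Omega(S)$.

For $K$ large, (18) lets us apply Lemma 4 with $\mu=\mu_B$, $\mu'=\mu^*$ and parameter $1/2$. It yields an interval $I\subset(z-1,z+1)$ of length $(1-o(1))2\pi/\Omega(S)$ with $\mu^*(I)\le e^{-q^2/8}$. By Proposition 1(4), the spacings of $\mu^*$ whose outer endpoint lies in $I$ have total length at most $e^{2-q^2/8}$. The rest of $I$ lies in a single spacing, which is long enough. This completes part 3.

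*Count.* Integrating the two spacing bounds over depth, and using (19) with $S$ in place of $A$, proves part 4 when $S\le(1-\delta)A$. For larger $S$, the count lies between the count at depth $(1-\delta)A$ and $n(A)$. Letting $\delta\to0$ finishes the proof. ∎

## References

[1] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, pp. 203–219, 1971.

[2] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, pp. 14–20, 1972.

[3] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, pp. 460–473, 1972.

[4] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, pp. 2006–2022, 2020.

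[5] H. Wang, L. Barletta, and A. Dytso, "An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel," arXiv:2512.22691.

[6] H. H. Mattingly, M. K. Transtrum, M. C. Abbott, and B. B. Machta, "Maximizing the information learned from finite data selects a simple model," *Proc. Natl. Acad. Sci.*, vol. 115, pp. 1760–1765, 2018.

[7] M. C. Abbott and B. B. Machta, "A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit," *J. Stat. Phys.*, vol. 176, pp. 214–227, 2019.

[8] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667.

[9] L. Li, "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235.

[10] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808.

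[11] L. Barletta and A. Dytso, "Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel," arXiv:2604.14915.

[12] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, "Analysis of the convergence speed of the Arimoto–Blahut algorithm by the second-order recurrence formula," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.
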